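# Is There a Weisfeiler–Leman Test for Walk-Aggregating Graph Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairs of graphs that a graph neural network (GNN) can distinguish are usually described by a fast combinatorial test. We ask for such a test for AWARE (Demirel et al., 2022) and its unweighted predecessor, the N-gram graph, which multiply vertex embeddings along walks. The answer depends on the weighting scheme. For the static weights of the published analysis, deciding whether two graphs always receive the same embedding is polynomial-time equivalent to symbolic determinant identity testing, even on undirected graphs of maximum degree three. A deterministic polynomial-time test would therefore imply new circuit lower bounds. Unconditionally, no family of homomorphism counts describes this network, and its embedding does not determine the walk statistics at any width or depth. For the self-attention weights of the actual algorithm, we give an exact test. With width two, no activation function and almost any shared parameters, AWARE matches a normalized color refinement, which is the Weisfeiler–Leman test whenever attributes determine degrees.

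## 1 Introduction

Walk-aggregating GNNs embed a walk as the element-wise product of its vertex embeddings and sum over all walks of each length. The N-gram graph (Liu et al., 2019) gives all walks equal weight, and AWARE (Demirel et al., 2022) learns the weights. Most GNNs are measured against the Weisfeiler–Leman test (1-WL). Demirel et al. instead measure AWARE against the *walk statistics*, which count the walks carrying each sequence of attributes.

Equality of walk statistics can be checked in deterministic polynomial time, as can 1-WL equivalence. The network, however, uses a commutative product and the same parameters at every step, so it merges walks that visit attributes in different orders. This raises a basic question: *which pairs of graphs can it tell apart, and can we recognize them?*

One might expect a network weaker than 1-WL to have a simpler test. We show that forgetting order makes the question as hard as a central open problem in derandomization, and that self-attention removes the difficulty.

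- **Static weighting.** Indistinguishability is equivalent to symbolic determinant identity testing (Theorem 1). Hardness holds for every activation and readout that retains the power of the N-gram graph.
- **Learning and initialization.** Some tasks are linearly separable in the walk statistics and impossible for every statically weighted network (Corollary 1). Replacing random weights by explicit weights of the same distinguishing power is equivalent to black-box identity testing (Corollary 2).
- **Self-attention.** With the softmax weights of its algorithm, AWARE is exactly as strong as normalized color refinement (Theorem 2).

Both theorems apply when the only attribute is the degree, as in the social network experiments of Demirel et al.

## 2 Related Work

**Tests for GNNs.** Message passing is bounded by 1-WL and can attain it (Xu et al., 2019; Morris et al., 2019). Equivalently, it counts homomorphisms from trees (Dvořák, 2010; Dell et al., 2018), and many other architectures have such descriptions (Zhang et al., 2024). Kriege (2022) compares ordered walk counts with 1-WL, and Barceló et al. (2025) describe affine message passing by walk sums. We know of no earlier characterization for the networks studied here.

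Amir et al. (2023) and Bravo et al. (2024) attain 1-WL at width one, using sum aggregation and an analytic activation in every layer. We borrow from Bravo et al. the idea of keeping features linearly independent over $\mathbb Q$. Kojelis and Lutz (2026) connect rational-weight GNNs to Schanuel's conjecture; we use the functional version proved by Ax (1971). AWARE has no activation between layers, and vertices of different colors can have identical features, so it needs a further argument.

**Identity testing.** Comparing walk statistics is an instance of weighted automaton equivalence, which is in P (Tzeng, 1992). Equivalence with circuit identity testing is known for weighted visibly pushdown automata (Kiefer et al., 2013). Closest to our work, Černý and Seppelt (2025) prove it for homomorphism indistinguishability over a certain class of bounded treewidth. Corollary 1 shows that our relation is not of that kind.

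On directed acyclic graphs, sums over walks are algebraic branching programs, so the connection is immediate. Our difficulty is that undirected walks backtrack, and that neither edge constants nor diagonal entries can be chosen freely. Symmetric determinantal representations (Grenet et al., 2011) use both freedoms. Our construction borrows spare registers from reversible computation (Bennett, 1973) and a twist in the style of Cai et al. (1992).

## 3 Preliminaries

**Graph data.** Graphs are finite, simple and undirected, with adjacency matrix $\mathcal A$ and neighborhoods $\mathcal N(i)$. Vertex $i$ has one attribute $\ell(i)\in[K]$, and $K$ is part of the input. The length of a walk is its number of vertices. The vector $c_{(n)}(G)$ counts the walks of length $n$ with each attribute sequence, and $c_{[T]}$ concatenates these vectors for $n\le T$.

**Walk aggregation.** Let $W\in\mathbb R^{r\times K}$, and let column $i$ of $F$ be column $\ell(i)$ of $W$. AWARE computes

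$$F_{(1)}=\sigma(W_vF),\qquad F_{(n)}=\big(F_{(n-1)}(\mathcal A\odot S_n)\big)\odot F_{(1)},\qquad f_{(n)}=\sigma(W_gF_{(n)})\mathbf 1,$$

with $W_v\in\mathbb R^{r'\times r}$ and $W_g\in\mathbb R^{r'\times r'}$. Its output is $f_{[T]}=[f_{(1)};\dots;f_{(T)}]$. In the *simplified setting*, $\sigma$, $W_v$ and $W_g$ are identities.

**Weighting schemes.** We consider three choices of $S_n$.

- *Uniform:* all entries are 1. This gives the N-gram graph.
- *Static:* $[S_n]_{ji}=S_{\ell(j)\ell(i)}$ for a table $S\in\mathbb R^{K\times K}$. This covers Assumption 1 of Demirel et al.
- *Self-attention:* $[S_n]_{ji}$ is the softmax over $j\in\mathcal N(i)$ of $[F_{(n-1)}]_j^\top W_w[F_{(n-1)}]_i$. This is their Algorithm 1.

Under static weighting, the rows of $F_{(n)}$ evolve independently. Each obeys

$$x_1(i)=w_{\ell(i)},\qquad x_n(i)=w_{\ell(i)}\sum_{j\in\mathcal N(i)}S_{\ell(j)\ell(i)}\,x_{n-1}(j)\tag{1}$$

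for some $w\in\mathbb R^K$.

**Definition 1.** Write $G\equiv_{\rm unif}G'$, respectively $G\equiv_{\rm stat}G'$, if the two graphs have equal embeddings in the simplified setting for all widths, depths and parameters of that scheme. Two graphs on the same attributed vertex set are *twins* if (1) gives the same $x_n(i)$ in both, for all $n,i,w,S$.

No statically weighted network separates twins, whatever its activation, readout or predictor.

**Programs.** A *program* has an even number $\nu$ of registers, with $R_1=1$ and all others zero initially. It executes $q\ge1$ instructions

$$R_v\leftarrow R_v\pm y_aR_u\qquad(u\ne v,\ 0\le a\le k),$$

where $y_0=1$ and $y_1,\dots,y_k$ are variables. Its output is the polynomial $p$ left in $R_2$. Deciding whether $p=0$ is equivalent to *symbolic determinant identity testing* (SDIT), which asks whether a matrix of integer affine forms has identically zero determinant (Appendix A). SDIT is in coRP and is not known to be in P.

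## 4 From Programs to Pairs of Graphs

We turn a program into two graphs $G_+$ and $G_-$. The main idea is to make each step of the program a scalar multiple of an orthogonal matrix. Taking a step and then undoing it only multiplies by a scalar, so all backtracking can be factored out.

**Orthogonal steps.** Given a partition of the registers into ordered pairs, define $J$ by $J_{vu}=1=-J_{uv}$ for each pair $(u,v)$, with zeros elsewhere. A *round* applies $I+y_aJ$, which acts on each pair by

$$(R_u,R_v)\mapsto(R_u-y_aR_v,\ R_v+y_aR_u).$$

Give each instruction a private block of $2\nu$ spare registers $i',i''$ for $i\in[\nu]$, initially zero. Replace $R_v\leftarrow R_v\pm y_aR_u$ by two rounds.

1. Using $y_a$, form the pairs $(i,i')$ for $i\in[\nu]$. Pair the registers $i''$ among themselves.
2. Using $y_0=1$, form $(u',v)$ for a plus sign or $(v,u')$ for a minus sign. Form $(i,i'')$ for $i\ne v$. Pair the remaining $\nu$ registers of the block among themselves.

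In both rounds, every other block is paired internally, so each block is zero until it is used. The first round writes $y_aR_u$ into $u'$ and changes no original register. The second adds this value to $R_v$, or subtracts it, and changes no other original register. Thus $2q$ rounds on $d=\nu(2q+1)$ registers compute $p$.

Homogenize each round to $t_0I+t_aJ$, and insert $t_0I$ between consecutive rounds. This gives matrices $C_1,\dots,C_L$, with $L=4q-1$, whose nonzero entries have the form $\pm t_a$. Since $J^\top=-J$ and $J^2=-I$,

$$C_j^\top C_j=\rho_jI,\qquad \rho_j=t_0^2+t_a^2\ \text{ or }\ t_0^2.\tag{2}$$

Moreover,

$$P(t):=e_2^\top C_L\cdots C_1e_1=t_0^L\,p(t_1/t_0,\dots,t_k/t_0),\tag{3}$$

and $t_0$ divides $P$ because $C_2=t_0I$.

**The graphs.** The attributes are $\bullet,\circ,\star,0,1,\dots,k$.

> **Algorithm 1: constructing $G_\eta$ for $\eta\in\{+,-\}$.**
>
> 1. Create a *hub* $(j,i,\epsilon)$ with attribute $\bullet$ for each layer $0\le j\le L$, register $i\in[d]$ and sign $\epsilon$.
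> 2. For each entry $[C_j]_{hi}=\theta t_a$, where $\theta=\pm1$, and each sign $\epsilon$, create a *connector* with attribute $a$. Join it to $(j-1,i,\epsilon)$ and $(j,h,\theta\epsilon)$.
> 3. Attach a leaf to every hub in layers $0$ and $L$, except $(L,2,\pm)$. The leaf at $(0,1,+)$ has attribute $\star$, and the others have attribute $\circ$.
> 4. Take two copies. For both signs $\epsilon$, join $(L,2,\epsilon)$ in the first copy to $(L,2,\eta\epsilon)$ in the second.

The graphs are bipartite and have $O(\nu q^2)$ vertices. Hubs, connectors and leaves have degrees 3, 2 and 1.

They also have pathwidth $O(\nu)$. For $e=1,\dots,q$, keep in the bag the hubs of the original registers in layers $4e-4,\dots,\min(4e,L)$, while sweeping through the hubs of block $e$ two consecutive layers at a time. Then add to each bag the connectors and leaves adjacent to its hubs.

## 5 Theoretical Analysis

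We first analyze static weighting and its consequences, and then turn to self-attention.

### 5.1 The Effect of Static Weighting on Representation

**Theorem 1.** *Let $G_\pm$ be built from a program with output $p$.*

1. *If $p=0$, then $G_+$ and $G_-$ are twins.*
2. *In the simplified setting with uniform weighting and a single row $w$,*
$$f_{(16q)}(G_+)-f_{(16q)}(G_-)=2\,w_\bullet^{2L+2}(w_\star-w_\circ)^2P(w_0,\dots,w_k)^2.\tag{4}$$
3. *Deciding $\equiv_{\rm unif}$ and deciding $\equiv_{\rm stat}$ are each polynomial-time many-one equivalent to SDIT. This remains true for bipartite graphs of maximum degree three, and also for graphs whose attribute is the degree.*

*Proof.* Consider the following system over $\mathbb R[[z]]$:

$$\phi_i=\xi_{\ell(i)}+\sum_{j\in\mathcal N(i)}s_{\ell(j)\ell(i)}\phi_j,\qquad \xi_a,s_{ba}\in z\mathbb R[[z]].\tag{5}$$

Its matrix is the identity modulo $z$, so it has a unique solution. When $\xi_a=zw_a$ and $s_{ba}=zw_aS_{ba}$, that solution is $\phi_i=\sum_nx_n(i)z^n$.

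Let $\phi^\eta$ be the solution on $G_\eta$. Exchanging the two copies is an automorphism, so $\phi^\eta$ is the same on both. Put $t_a=s_{\bullet a}s_{a\bullet}$ and

$$\delta_\eta=\phi^\eta_{(L,2,+)}-\phi^\eta_{(L,2,-)},\qquad \alpha_\eta=s_{\star\bullet}\xi_\star-s_{\circ\bullet}\xi_\circ+(t_\star-t_\circ)\phi^\eta_{(0,1,+)}.$$

**Lemma 1.** $\delta_\eta=(1+O(z))\,\alpha_\eta P(t)$.

*Proof.* Eliminate the connectors and leaves from (5). A connector with attribute $a$ between hubs $h,h'$ contributes $s_{a\bullet}\xi_a+t_a(\phi_h+\phi_{h'})$ to the equation of $h$. A leaf with attribute $a$ contributes $s_{a\bullet}\xi_a+t_a\phi_h$.

Let $\kappa_j$ be the sum of $t_a$ over the connectors at a hub in layer $j$, plus $t_\circ$ if $j\in\{0,L\}$. This is the same for all hubs of the layer. Define

$$\psi_j(i)=\phi^\eta_{(j,i,+)}-\phi^\eta_{(j,i,-)},\qquad (\mathcal L\psi)_j=(1-\kappa_j)\psi_j-C_j\psi_{j-1}-C_{j+1}^\top\psi_{j+1},$$

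omitting terms outside the range of layers. Subtracting the equation of $(j,i,-)$ from that of $(j,i,+)$ gives

$$\mathcal L\psi=\alpha_\eta\,e_{(0,1)}+(\eta s_{\bullet\bullet}-t_\circ)\,\delta_\eta\,e_{(L,2)}.\tag{6}$$

The operator $\mathcal L$ is the identity modulo $z$, hence invertible. To find $\mathcal L^{-1}e_{(0,1)}$, set $v_0=e_1$ and $v_j=C_jv_{j-1}$. By (2), $C_{j+1}^\top v_{j+1}=\rho_{j+1}v_j$. So for scalars $g_j$, the operator sends $(g_jv_j)_j$ to

$$\Big(\big[(1-\kappa_j)g_j-g_{j-1}-\rho_{j+1}g_{j+1}\big]v_j\Big)_j.$$

Require the bracket to be 1 for $j=0$ and 0 otherwise. Modulo $z$, this scalar system reads $g_0=1$ and $g_j=g_{j-1}$. It therefore has a solution with every $g_j=1+O(z)$, and coordinate $(L,2)$ of $\mathcal L^{-1}e_{(0,1)}$ is $g_LP(t)$.

Applying $\mathcal L^{-1}$ to (6) now gives $\delta_\eta=\alpha_\eta g_LP(t)+O(z)\delta_\eta$. ∎

*Part 1.* If $P(t)=0$, then $\delta_+=0$. The four endpoints of the edges between the copies then have equal values, so $\phi^+$ also solves (5) on $G_-$. By uniqueness,

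$$P(t)=0\quad\Longrightarrow\quad\phi^+=\phi^-.\tag{7}$$

If $p=0$, this holds for all parameters.

*Part 2.* Both sides of (4) are polynomials, so we may assume that all $w_a\ne0$. With $D=\operatorname{diag}(zw_{\ell(i)})$, system (5) becomes $(D^{-1}-\mathcal A_\eta)\phi^\eta=\mathbf 1$. These matrices are symmetric, so

$$\mathbf 1^\top\phi^+-\mathbf 1^\top\phi^-=(\phi^-)^\top(\mathcal A_+-\mathcal A_-)\phi^+=2\delta_-\delta_+.$$

Here $P(t)=(z^2w_\bullet)^LP(w_0,\dots,w_k)$ and $\alpha_\eta=z^2w_\bullet(w_\star-w_\circ)+O(z^3)$. By Lemma 1, the coefficient of $z^{4L+4}=z^{16q}$ is (4).

*Part 3.* Parts 1 and 2 prove hardness for bipartite graphs of maximum degree three.

For degree attributes, number the attributes $1,\dots,K$. Attach new leaves until every old vertex with attribute $a$ has degree $3+a$, and give the new leaves a common new attribute. Attributes now correspond bijectively to degrees. The number of new leaves at a vertex depends only on its attribute, so eliminating them gives another system of the form (5) on the old graph. Hence part 1 survives. Part 2 survives on giving the new leaves weight zero.

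Conversely, let $G,G'$ have $N$ vertices in total. It suffices to consider one row. By (1), $f_{(n)}(G)-f_{(n)}(G')=v^\top M^{n-1}x_1$, where $v$ is a sign vector and $M$ is an $N\times N$ matrix with entries $0$ or $w_aS_{ba}$. By Cayley–Hamilton, all these polynomials vanish if the first $N$ do. They are homogeneous of different degrees in $w$, so the graphs are equivalent exactly when

$$\sum_{n=1}^Nv^\top M^{n-1}x_1=0\tag{8}$$

identically. A program of polynomial size computes this sum. For uniform weighting, set all $S_{ba}=1$. ∎

**Remark.** Parts 1 and 2 prove hardness for every relation between twinship and $\equiv_{\rm unif}$. Arithmetic formulas need only $\nu=4$ registers, which gives graphs of bounded pathwidth. By Appendix A, a deterministic polynomial-time test even for these graphs would imply that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or that the permanent has no polynomial-size formulas. For fixed $K$ the problem is in P, since (8) can be expanded.

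### 5.2 The Effect of Static Weighting on Learning and Initialization

**Corollary 1.** *There are twins of maximum degree three, with five attribute values, whose statistics $c_{(32)}$ differ. Consequently:*

1. *On some binary classification task, linear classifiers on $c_{[32]}$ have arbitrarily small logistic risk, while every predictor on every statically weighted embedding has risk at least $\log2$.*
2. *Neither $\equiv_{\rm unif}$ nor $\equiv_{\rm stat}$ is equality of homomorphism counts from a class of attributed graphs.*

*Proof.* Use the program $R_2\leftarrow R_2+y_1R_1$; $R_2\leftarrow R_2-y_1R_1$. Its output is zero, so $G_\pm$ are twins.

Consider a walk of length $32=4L+4$ with $\star$ at both ends. By bipartiteness, its ends lie in different copies. It has just enough steps to climb the layers, cross, and descend.

Let $N_\epsilon$ count the climbing paths from $(0,1,+)$ to $(L,2,\epsilon)$ with connector attributes $1,0,\dots,0$. The corresponding palindromic walk type occurs $2(N_+^2+N_-^2)$ times in $G_+$ and $4N_+N_-$ times in $G_-$. The signed count $N_+-N_-$ is the coefficient of $y_1$ in the output when $y_1$ is replaced by zero in the second instruction only. That coefficient is 1, so the two counts differ.

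For part 1, draw $G_\eta$ with label $\eta$, uniformly at random. The two vectors $c_{[32]}$ are distinct and have the same nonzero part $c_{(1)}$. They are therefore linearly independent, and so linearly separable. The embeddings coincide.

For part 2, let $G\times X$ be the categorical product, whose vertices are the pairs with equal attributes. Homomorphism counts into a product multiply, so a relation defined by such counts would also identify $G_+\times X$ and $G_-\times X$. With all weights 1,

$$f_{(n)}(G\times X)=\langle c_{(n)}(G),c_{(n)}(X)\rangle.$$

Taking $X=G_+$ and $X=G_-$ gives $\|c_{(32)}(G_+)-c_{(32)}(G_-)\|^2=0$, a contradiction. ∎

**Remark.** Theorem 2 of Demirel et al. asserts that their column product $W^{[n]}$ can have the restricted isometry property, and their learning bounds assume this property. For $n,K\ge2$ it fails already at sparsity two, since permuting a walk type gives an equal column. That observation leaves open whether order could be recovered from longer walks or by a nonlinear readout. Corollary 1 rules out both.

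Next, call $W\in\mathbb Q^{r\times m}$ *$m$-complete* if the simplified uniform network with $T=2m$ separates every pair $G\not\equiv_{\rm unif}G'$ with at most $m$ vertices each and attributes in $[m]$. A *hitting set* for size $s$ is a list of points in $\mathbb Q^s$ such that every nonzero output of a program with $\nu,q,k\le s$ is nonzero at one of them.

**Corollary 2.** *For the simplified uniform network:*

1. *A matrix with $O(m^2)$ rows and independent uniform entries in $[4m]$ is $m$-complete with high probability.*
2. *Complete matrices can be constructed deterministically in time $\operatorname{poly}(m)$ if and only if hitting sets can be constructed deterministically in time $\operatorname{poly}(s)$.*
3. *Deciding whether some matrix with entries $\pm1$ separates two given graphs is NP-complete.*

*Proof.* For a separable pair, (8) is nonzero and has degree at most $2m$. By the Schwartz–Zippel lemma, each random row separates the pair with probability at least $1/2$. There are $2^{O(m^2)}$ pairs, which proves part 1.

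The points of a hitting set for the programs (8) form the rows of a complete matrix. Conversely, by (7), any row $w$ separating $G_\pm$ has $P(w_0,\dots,w_k)\ne0$. Then $w_0\ne0$ and $p(w_1/w_0,\dots,w_k/w_0)\ne0$. These ratio vectors, taken over the rows of a complete matrix with $m=O(s^3)$, form a hitting set.

For part 3, a separating row is a certificate. Given a 3-CNF formula, replace positive and negative literals by $1+y_a$ and $1-y_a$, clauses by sums, and the conjunction by a product. The resulting $p$ has a short program, and it is nonzero at a sign vector exactly when that vector satisfies the formula. By (4) and (7), a sign row separates $G_\pm$ exactly when the formula is satisfiable. ∎

### 5.3 The Effect of Self-Attention

In this subsection graphs have no isolated vertices, so every softmax is defined.

**Definition 2 (Normalized Color Refinement).** Set $\tau_1(i)=\ell(i)$ and

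$$\tau_n(i)=\big(\ell(i),\ \text{the law of }\tau_{n-1}(j)\text{ for uniform }j\in\mathcal N(i)\big).$$

By induction, a color $\tau=\tau_n(i)$ with $n\ge2$ determines its *truncation* $\bar\tau=\tau_{n-1}(i)$. When attributes determine degrees, the law determines the multiset of neighboring colors. In that case $\tau_n$ is equivalent to the 1-WL coloring after $n-1$ rounds.

**Theorem 2.** *Fix $K$ and $r,r'\ge2$, and use self-attention with $\sigma$ the identity. For Lebesgue-almost every $(W,W_v,W_w,W_g)$, the equivalence*

$$f_{[T]}(G)=f_{[T]}(G')\iff G\text{ and }G'\text{ have the same histogram of }\tau_T$$

*holds simultaneously in all of the following cases:*

1. *$T\ge1$, and vertices of $G\sqcup G'$ with equal attributes have equal degrees;*
2. *$T\ge5$ is odd, and $G,G'$ are arbitrary.*

*Proof.* By induction, $[F_{(n)}]_i$ is a function of $\tau_n(i)$. This proves the implication from right to left for all parameters.

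The embedding is real analytic in the parameters, and there are countably many triples $(G,G',T)$. It therefore suffices to separate each pair with different histograms by one choice of parameters. Fix a pair and work in $G\sqcup G'$.

Choose real numbers $w_1,\dots,w_K$ that are algebraically independent over $\mathbb Q$. Take

$$[F_{(1)}]_i=(w_{\ell(i)},1,0,\dots,0)^\top,\qquad W_w=\beta e_1e_2^\top,\qquad W_g=I.$$

The second coordinate stays equal to 1. View the first coordinate $x_n(i)$ as a power series in $\beta$. If $\mu_n(i)$ denotes the law of $x_{n-1}(j)$ for uniform $j\in\mathcal N(i)$, then

$$x_n(i)=w_{\ell(i)}\,\Theta(\mu_n(i)),\qquad \Theta(\mu)=\frac{\sum_x\mu(x)\,x\,e^{\beta x}}{\sum_x\mu(x)\,e^{\beta x}}.\tag{9}$$

Let $X_n$ be the set of values of $x_n$. The *atom* of level 1 is the constant 1. The atoms of level $n\ge2$ are the series $\Theta(\mu)$, indexed by the distinct laws $\mu_n(i)$ that are not point masses. Since $\Theta$ sends the point mass at $x$ to $x$, induction gives

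$$x_n(i)=(\text{a monomial in }w\text{ of degree }k\ge1)\cdot(\text{an atom of level }n-k+1).\tag{10}$$

For $n\ge2$, we have $k\ge2$ exactly when $\mu_n(i)$ is a point mass.

**Lemma 2.** *The atoms are linearly independent over $\mathbb R$. Hence (10) is unique, each $X_n$ is linearly independent over $\mathbb Q$, and $\Theta$ is injective on the laws of each level.*

*Proof.* Suppose the atoms of level at most $n$ are independent. Distinct monomials in $w$ are independent over $\mathbb Q$. By (10), the sets $X_1,\dots,X_n$ are then disjoint, and their union $X$ is independent over $\mathbb Q$.

Let $\mathbb F=\mathbb R(e^{\beta x}:x\in X_1\cup\dots\cup X_{n-1})$. By (9), this field contains $X$ and the atoms of level at most $n$. Ax's theorem shows that the series $\beta x$ and $e^{\beta x}$, for $x\in X$, generate a field of transcendence degree at least $|X|+1$ over $\mathbb C$. This field lies in $\mathbb C(\beta,e^{\beta x}:x\in X)$, so the latter $|X|+1$ generators are algebraically independent. In particular, the $e^{\beta x}$ with $x\in X_n$ are independent indeterminates over $\mathbb F$.

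An atom of level $n+1$ is a ratio of linear forms in these indeterminates. Its numerator is not a multiple of its denominator, because $\mu$ charges two different values. Distinct probability laws give nonproportional denominators. Each new atom thus has a pole on its own hyperplane, so the new atoms are linearly independent modulo $\mathbb F$. This completes the induction. It also proves injectivity, since point masses have distinct images in $\mathbb F$. ∎

By Lemma 2, if $f_{(T)}(G)=f_{(T)}(G')$ for all $\beta$, then the histograms of $x_T$ agree. It remains to recover the histogram of $\tau_T$. Call $(i,i')$ an *$n$-clash* if $x_n(i)=x_n(i')$ but $\ell(i)\ne\ell(i')$. For example, the ends of an isolated edge with different attributes clash for every even $n$.

**Lemma 3.**

*(a) In an $n$-clash, the degree $k$ in (10) is even. All neighbors of $i$ have attribute $\ell(i')$, and all neighbors of $i'$ have attribute $\ell(i)$.*

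*(b) If $x_n(i)=x_n(i')$ and $\ell(i)=\ell(i')$, then $\tau_n(i)=\tau_n(i')$.*

*(c) There is no $n$-clash for odd $n\ge5$.*

*Proof.* (a) For every neighbor $j$ of $i$, the monomial in (10) is

$$w_{\ell(i)}^{\lceil k/2\rceil}\,w_{\ell(j)}^{\lfloor k/2\rfloor}.$$

This is clear for $k=1$. For $k\ge2$, use $x_n(i)=w_{\ell(i)}x_{n-1}(j)$ and apply induction to $j$ with its neighbor $i$. Comparing the monomials of $i$ and $i'$ proves (a).

(b) We use induction, the case $n=1$ being trivial. Lemma 2 gives $\mu_n(i)=\mu_n(i')$. Every vertex of $\mathcal N(i)\cup\mathcal N(i')$ has a neighbor with attribute $\ell(i)$, so by (a) no two of these vertices clash. By induction, $\tau_{n-1}$ is a function of $x_{n-1}$ on this set. The two laws of $\tau_{n-1}$ therefore agree.

(c) Let $(i,i')$ be an $n$-clash with $n\ge3$, and write $a=\ell(i)$ and $b=\ell(i')$. For any $j\in\mathcal N(i)$ and $j'\in\mathcal N(i')$, part (a) gives

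$$x_n(i)=w_aw_b\,\Theta(\mu_{n-1}(j)),\qquad x_n(i')=w_bw_a\,\Theta(\mu_{n-1}(j')).$$

Hence

$$x_{n-2}\text{ has the same law on }\mathcal N(j)\text{ and on }\mathcal N(j').\tag{11}$$

Choose $i''\in\mathcal N(j')$ with $x_{n-2}(i'')=x_{n-2}(i)$. The vertex $i''$ has a neighbor with attribute $a$, and $i$ has none. If $n\ge4$, their colors $\tau_{n-2}$ differ, so $(i,i'')$ is an $(n-2)$-clash by (b). It thus suffices to exclude $n=5$.

In that case, (11) lets us couple uniform neighbors $h$ of $j$ and $h'$ of $j'$ so that $x_3(h)=x_3(h')$. Take them conditionally independent given this value, so that the clash $(i,i'')$ has positive probability. Whenever their attributes differ, (a) forces $\ell(h)=\ell(j')=a$ and $\ell(h')=\ell(j)=b$. Thus attribute $a$ is strictly more frequent in $\mathcal N(j)$ than in $\mathcal N(j')$. But (11), applied to the 3-clash $(i,i'')$, says that these frequencies are equal. ∎

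Parts (b) and (c) prove case 2 of the theorem.

For case 1, we may assume $T\ge2$. Let $d_a$ be the degree of vertices with attribute $a$. Let $\Delta(\tau)$ be the number of vertices with $\tau_T=\tau$ in $G$, minus the number in $G'$. The sum of $\Delta$ over the colors with any given value of $x_T$ is zero.

Suppose $\Delta(\tau)\ne0$. By Lemma 3(a,b), exactly one other color $\tau'$ has the same value, and $\Delta(\tau')=-\Delta(\tau)$. Moreover $\tau$ is *pure*, meaning that $\tau=(a,[\chi])$, where $[\chi]$ is the point mass at a color $\chi$. The attribute $b$ of $\chi$ differs from $a$. In particular, $\Delta$ is supported on pure colors.

Count the edges between the color classes $\bar\tau$ and $\chi$ in $G$, minus those in $G'$. Counted from $\bar\tau$, the result is $d_a\Delta(\tau)$. Counted from $\chi$, only the pure color $\tau^*=(b,[\bar\tau])$ can contribute. Therefore

$$\overline{\tau^*}=\chi,\qquad d_b\Delta(\tau^*)=d_a\Delta(\tau).$$

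We now have $\tau=(a,[\overline{\tau^*}])$ and $\tau^*=(b,[\bar\tau])$. Truncating these identities repeatedly shows that $\tau,\tau^*$ are the colors of the two ends of an isolated edge. The value of $\tau$ is then $w_a^{\lceil T/2\rceil}w_b^{\lfloor T/2\rfloor}$, so $T$ is even by Lemma 3(a). Thus $\tau^*$ has the same value, and $\tau^*=\tau'$. This contradicts the fact that $\Delta(\tau^*)$ and $\Delta(\tau)$ have the same sign. ∎

**Remark.** Theorem 2 also holds for the leaky ReLU, almost everywhere on the open set where $W_vW$ and $W_g$ have positive entries, because the activation acts there as the identity. The twins of Corollary 1 have different walk statistics, so 1-WL separates them. Self-attention therefore separates them at width two, although static weighting fails at every width.

## 6 Conclusion

The analyzed and the implemented versions of AWARE have different distinguishing power. Under static weighting, recognizing indistinguishable graphs is equivalent to symbolic determinant identity testing. Under self-attention, normalized color refinement recognizes them exactly.

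Our hardness result needs a growing attribute set and growing depth. Theorem 2 assumes exact real arithmetic and a free embedding for each attribute value. It gives no separation margin and does not cover width one. A quantitative version would be a natural starting point for a learning guarantee under self-attention.

## Appendix A: Toolbox for Theoretical Analysis

**Branching programs and determinants.** An algebraic branching program is a directed acyclic graph whose edges are labeled by integers or variables. It computes the sum, over all source-to-sink paths, of the product of the labels. Such programs and symbolic determinants can be converted into one another in polynomial time (Valiant, 1979; Mahajan and Vinay, 1997).

They are also equivalent to the programs of Section 3. Replace integer labels by doubling gadgets, use one register per node, and process the edges in topological order of their tails. Conversely, unroll the instructions of a program into layers.

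**Formulas** (Brent, 1974; Ben-Or and Cleve, 1992). An arithmetic formula over $\mathbb Z$ can be converted in polynomial time into a program with the same output and three registers. We add an unused fourth register.

**Lower bounds** (Kabanets and Impagliazzo, 2004). If identity testing for arithmetic formulas over $\mathbb Z$ is in P, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas over $\mathbb Z$.

**Schwartz–Zippel lemma.** A nonzero polynomial of degree at most $D$ vanishes at a uniform point of $B^k$ with probability at most $D/|B|$, for any nonempty finite $B\subset\mathbb Q$.

**Ax's theorem** (Ax, 1971). If $N\ge1$ and $u_1,\dots,u_N\in\beta\,\mathbb C[[\beta]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_N,e^{u_1},\dots,e^{u_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.
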